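# The Round Complexity of Policy Optimization with an Imperfect Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of real interaction an imperfect simulator can save in reinforcement learning. Consider horizon $H$, at most $d$ state-action pairs, and a simulator whose one-step error is at most $\delta\gtrsim 1/H$. With polynomially many episodes, the minimax number of rounds needed to find a near-optimal policy is
$$\Theta\big(\min\{H,\ \delta H\log d\}\big).$$
The upper bound comes from a predictor-corrector algorithm, called FLUTE, that observes only ordinary trajectories. It needs no resets or coverage assumptions and has no model bias. It also adapts to unknown $\delta$ and extends to model classes of eluder dimension $d$. The lower bound holds for all algorithms and shows that the factor $\log d$ is unavoidable. It is based on a combination lock whose state stores only fingerprints of the learner's actions.

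## 1 Introduction

Reinforcement learning (RL) on a physical system proceeds in rounds: policies are prepared, a batch of episodes is collected, and the learner is updated. Rounds are expensive, and long horizons require many of them. A learner with polynomially many episodes needs $\tilde\Omega(H)$ rounds, because it may have to understand one time step before it can reach the next (Huang et al., 2022; Zhang et al., 2022).

A simulator should help. If its one-step total variation error is $\delta$, planning in it loses $O(\delta H)$ in normalized cost (Kearns & Singh, 2002). This guarantee is vacuous once $\delta H\ge1$, although such a simulator may still predict almost every step correctly.

Several methods use a model without inheriting its bias. PicCoLO (Cheng et al., 2019) predicts the next policy gradient and then corrects the prediction with real data. For convex losses, this improves the constant in an $O(1/\sqrt N)$ regret bound. Operator splitting (Rakhsha et al., 2022) and implicit-Euler value iteration (De La Vega & Farahmand, 2026) apply a similar correction to Bellman backups. Their query bounds assume access to the true transition operator at every state, so no exploration is needed. Wagenmaker et al. (2024) transfer exploratory policies from a simulator whose error is inverse-polynomial in the horizon and the dimension, and ask whether such a condition is necessary. These results leave open how many rounds a wrong model saves when the learner must explore.

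In this paper, we answer that question up to constant factors. Our algorithm, FLUTE (Front-Led Unbiased Transfer of Exploration), learns the trajectory distribution of every policy to accuracy $\epsilon$ in
$$O\big(\log(dH/\epsilon)\,(\delta H+\log(2/\epsilon))\big)$$
rounds. Here $d$ is the eluder dimension of a class containing the true dynamics, and the simulator need not belong to that class. The error $\delta$ is a squared Hellinger distance, so a bound in total variation or in either KL divergence suffices.

We then prove a matching lower bound for tabular problems. Together, the bounds show that a simulator saves more than a constant factor exactly when $\delta=o(1/\log d)$. Its useful range therefore extends far beyond $\delta\approx 1/H$. On the other hand, no fixed accuracy is enough for arbitrarily large problems.

## 2 Problem Definition

Let $\mathbb S$ and $\mathbb A$ be finite, possibly very large, state and action spaces, and let $\mathbb X=\mathbb S\times\mathbb A$. A *model* is a sequence $M=(M_1,\dots,M_H)$ of kernels, where $M_h(x)$ is a distribution on $\mathbb S$. Episodes start from a fixed state. Policies may be randomized and history dependent.

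We write $M^\pi$ for the law of the trajectory $(x_1,\dots,x_H,s_{H+1})$ and $d^\pi_{M,h}$ for the law of $x_h$. The true model is $P$. The objective is to minimize $J(\pi)=\mathbb E_{P^\pi}[c]$ for a known trajectory cost $c\in[0,1]$.

In a *round*, the learner chooses a batch of policies and runs each for one episode in $P$. It sees the trajectories when the batch is complete. The learner knows a model $\hat P$, the simulator, and computation is free.

Define $D(p,q)=\frac12\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. Recall that $\sqrt D$ is a metric and $D\le\min\{\mathrm{TV},\mathrm{KL}\}$. The simulator has *error at most* $\delta\in(0,1]$ if
$$D(P_h(x),\hat P_h(x))\le\delta\qquad\text{for all }h,x.$$

The learner also knows closed sets of kernels $\mathcal P_h\ni P_h$. The *gaps* of a set $\mathcal V$ of kernels are the functions
$$g_{M,M'}(x)=\mathrm{TV}(M(x),M'(x)),\qquad M,M'\in\mathcal V.$$
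Its *eluder dimension* at scale $\iota$ (Russo & Van Roy, 2013) is the largest $k$ for which there are $\iota'\ge\iota$, points $x_1,\dots,x_k$ and gaps $g_1,\dots,g_k$ with
$$g_i(x_i)>\iota',\qquad \textstyle\sum_{j<i}g_i(x_j)^2\le\iota'^2\qquad\text{for all }i.$$

## 3 Exploration as Entropy Reduction

A simulator can produce policies that visit every simulated state, but these policies may miss some real states entirely. We therefore need a measure of progress that gives credit for partial success.

### 3.1 Unknown and Learned Pairs

Fix $\alpha\in(0,1)$ and $\beta=\alpha/\sqrt d$. Let $\mathcal V$ be a nonempty set of kernels with eluder dimension at most $d$ at scale $\beta$. Define its *unknown* and *learned* pairs by
$$U(\mathcal V)=\{x:\text{some gap exceeds }\alpha\text{ at }x\},\qquad W(\mathcal V)=\{x:\text{all gaps are at most }\beta\text{ at }x\}.$$

Call $x_1,\dots,x_k$ *$\mathcal V$-independent* if, for each $i$, some gap exceeds $\alpha$ at $x_i$ and is at most $\beta$ at $x_1,\dots,x_{i-1}$. Such a sequence consists of distinct points of $U(\mathcal V)$. Its length is at most $d$, since $d\beta^2=\alpha^2$.

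Let $Z(\mathcal V)$ be the convex hull of the indicator vectors of these sequences, including the empty one. It contains every probability vector on $U(\mathcal V)$.

### 3.2 An Entropy

Fix $\Gamma\ge e$ and put $L=\log\Gamma$. For a nonnegative vector $p$ on $\mathbb X$ of mass at most one, define
$$\mathcal E_{\mathcal V}(p)=\max_{z\in Z(\mathcal V)}\ \sum_{x\in U(\mathcal V)}p(x)\log\frac{\Gamma z(x)}{p(x)} .$$
If $\mathcal V$ constrains each pair separately, this is the Shannon entropy of $p$ on the unknown pairs plus $L$ times their mass. The following lemma is proved in Appendix B.

**Lemma 1.** *Write $U=U(\mathcal V)$.*

*(a) $Lp(U)\le\mathcal E_{\mathcal V}(p)\le2Lp(U)+d/\Gamma$.*

*(b) $\mathcal E_{\mathcal V}$ is nondecreasing in $p$.*

*(c) For nonempty $\mathcal V'\subseteq\mathcal V$ and distributions $p,q$,*
$$2\,\mathcal E_{\mathcal V}\Big(\frac{p+q}2\Big)\ \ge\ \mathcal E_{\mathcal V}(p)+\mathcal E_{\mathcal V'}(q)+(\log2)\,p\big(U\cap W(\mathcal V')\big).$$

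Suppose $p$ maximizes the entropy over a convex set. By (c), learning any unknown pairs lowers the maximum by a constant times their $p$-mass. It does not matter which pairs the environment lets us learn.

## 4 Predictor-Corrector Exploration

### 4.1 The FLUTE Idea

A predicted trajectory remains credible for about $1/\delta$ visits to unknown pairs. FLUTE therefore maximizes a weighted sum of entropies over time steps. The weights equal one up to a *front* and decay at rate $\delta$ beyond it. The front advances in every round, slowly enough that the entropy it exposes is offset by the entropy the data remove.

### 4.2 The Algorithm

The inputs are $\delta\in[1/H,1]$, a tolerance $\xi\in(0,1)$ and a failure probability $\gamma$. Set
$$\Gamma=\frac{4dH}{\xi},\quad \eta=\frac1{200L},\quad b=\log\frac{12}\xi,\quad N=\Big\lceil\frac{\delta H+b}{\eta}\Big\rceil,\quad\alpha=\frac{\xi}{NH},\quad\tau=\frac{\alpha^2}{7d^3},$$
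$$w_{n,h}=\min\{1,\ e^{\eta n-\delta h-b}\}.$$

Fix a $\tau$-cover of each $\mathcal P_h$ in the metric $\max_x\mathrm{TV}$, of size at most $\mathcal N$. Each ordered pair $Q,Q'$ in the cover defines a *test*
$$\chi(x,s)=\mathbf 1\{Q(s\mid x)>Q'(s\mid x)\}.$$
Write $M\chi(x)=\mathbb E_{s\sim M(x)}\chi(x,s)$. The batch size is $K=\lceil2\tau^{-2}\log(3\mathcal N^2HN/\gamma)\rceil$.

FLUTE maintains sets $\mathcal V_{n,h}$, starting from $\mathcal V_{0,h}=\mathcal P_h$. The *candidates* after round $n$ are
$$\mathcal C_n=\{M:\ M_h\in\mathcal V_{n,h}\text{ and }D(M_h(x),\hat P_h(x))\le\delta\text{ for all }h,x\}.$$
Let $\mathcal D_n$ be the convex hull of the vectors $(d^\pi_{M,h})_{h\le H}$ over $M\in\mathcal C_n$ and all policies $\pi$. Deterministic Markov policies generate this set, so it is compact.

> **Algorithm 1 (FLUTE).** For $n=1,\dots,N$:
>
> 1. **Prediction.** Choose $p\in\mathcal D_{n-1}$ maximizing
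> $$F_n(p)=\textstyle\sum_hw_{n,h}\,\mathcal E_{\mathcal V_{n-1,h}}(p_h).$$
> Write $p_h=\mathbb E_{(\pi,M)\sim\mu}\,d^\pi_{M,h}$ for a finite mixture $\mu$.
> 2. **Data collection.** Draw $K$ policies independently from $\mu$ and run them in $P$.
> 3. **Correction.** Let $\mathcal V_{n,h}$ consist of those $M\in\mathcal V_{n-1,h}$ for which the batch average of $\chi(x_h,s_{h+1})-M\chi(x_h)$ lies in $[-\tau,\tau]$ for every test $\chi$.
>
> Abort if a candidate set is empty. Otherwise return any $M\in\mathcal C_N$.

### 4.3 Summary: Why Does FLUTE Work?

Advancing the front exposes entropy of order $\eta L$ times the weighted unknown mass beyond it. The batch removes entropy of the order of that mass, up to negligible terms. With $\eta\asymp1/L$, the two effects balance. The maximum entropy starts near zero and remains near zero until all weights equal one. At that point no policy is likely to visit many unknown pairs.

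The simulator guides the choice of experiments, but the sets $\mathcal V_{n,h}$ are cut down using real data only. They therefore contain the true model with high probability, however wrong the simulator is.

## 5 Theoretical Analysis

Fix a target accuracy $\epsilon\in(0,1)$.

**Assumption 1.** At scale $\iota=(\epsilon/(2dH))^{C_0}$, each $\mathcal P_h$ has eluder dimension at most $d$ and covering number at most $\mathcal N$. Here $d\ge2$ is an integer and $C_0$ is a sufficiently large universal constant.

The constant ensures $\iota\le\min\{\beta,\tau\}$ in all uses below. Tabular problems satisfy the assumption with $d=|\mathbb S||\mathbb A|$ and $\log\mathcal N=\tilde O(d^2)$. Bounded linear mixture models with $k$ parameters satisfy it with $d,\log\mathcal N=\tilde O(k)$, regardless of the numbers of states and actions.

### 5.1 Convergence Properties

The main guarantee is proved in Appendix C.

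**Theorem 1.** *Suppose Assumption 1 holds and the simulator has error at most $\delta$. Given $\delta$, FLUTE uses*
$$O\big(\log(dH/\epsilon)\,(\delta H+\log(2/\epsilon))\big)$$
*rounds and $\mathrm{poly}(d,H,1/\epsilon)\log(2\mathcal N/\gamma)$ episodes. With probability at least $1-\gamma$, it returns $M$ such that*
$$\sup_\pi\mathrm{TV}(M^\pi,P^\pi)\le\epsilon .$$
*If $\delta$ is unknown, a doubling scheme achieves the same guarantees with probability at least $1-\gamma$, with $\log(2/\epsilon)$ replaced by $\log(2H/\epsilon)$.*

For every cost, an optimal policy of $M$ is then $2\epsilon$-optimal in $P$. The simulator's error affects the number of rounds but places no limit on the final accuracy.

### 5.2 Optimality

The next three results are proved in Appendices D and E.

**Theorem 2.** *There are universal constants $c_0,d_0>0$ such that the following holds. Let $\delta\in(0,1]$, $\delta H\ge40$ and $d\ge\max\{d_0,H^2\}$. There are a simulator, a cost and a family of true models with $|\mathbb S||\mathbb A|\le d$, all satisfying*
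$$\mathrm{TV}(P_h(x),\hat P_h(x))\le\delta,\qquad\mathrm{KL}(P_h(x)\,\|\,\hat P_h(x))\le\delta\qquad\text{for all }h,x,$$
*with the following property. Suppose a learner uses at most $N$ rounds and $\bar K\ge d$ episodes, and finds a $\frac14$-optimal policy with probability at least $\frac12$ on every member. Then*
$$N\ \ge\ c_0\,\frac{\log d}{\log\bar K}\,\min\{H,\ \delta H\log d\}.$$

**Corollary 1.** *Fix a sufficiently large constant $C$. For the parameters and success criterion of Theorem 2, the minimax number of rounds over tabular problems with at most $d$ pairs, using at most $d^C$ episodes, is $\Theta(\min\{H,\delta H\log d\})$.*

The construction also shows that a bounded number of rounds can be insufficient even at constant horizon and polynomially small simulator error.

**Proposition 1.** *For all positive integers $R,C$ there are $H$ and $a>0$ with the following property. For infinitely many $d$, there is a tabular family with at most $d$ pairs and total variation error at most $\delta=d^{-a}$ on which no learner with $R$ rounds and $d^C$ episodes can guarantee a $\delta/4$-optimal policy with probability $\frac12$.*

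This bears on the question of Wagenmaker et al. (2024): in general, transferring exploration in boundedly many rounds requires accuracy that is polynomial in the dimension. We do not impose their reachability assumption.

### 5.3 Comparison

In Table 1, $\delta$ is measured in total variation. In the third row, $H$ is the effective horizon of a discounted problem.

**Table 1.** Rounds of access to the true dynamics.

| Method | Real feedback | Rounds | Bias |
|---|---|---|---|
| Planning in $\hat P$ | none | $0$ | $O(\delta H)$ |
| No simulator, tabular | trajectories | $\tilde\Theta(H)$ | none |
| De La Vega & Farahmand (2026) | exact backups at all pairs | $\tilde O(1+\delta H)$ | none |
| FLUTE, constant $\epsilon$ | trajectories | $O((1+\delta H)\log(dH))$ | none |
| Lower bound | trajectories | $\Omega(\min\{H,\delta H\log d\})$ | |

The uniform error bound cannot be replaced by an average along real trajectories. Consider a combination lock in which the correct action advances and every other action leads to a sink. Let the simulator advance with probability $1-1/H$ under every action. Then $\sup_\pi\mathrm{KL}(P^\pi\|\hat P^\pi)\le2+\log H$, so its average error per step is $O(\log H/H)$. Yet it says nothing about the combination, and $\tilde\Omega(H)$ rounds remain necessary.

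## 6 Conclusion

An imperfect simulator shortens learning by a factor of $\max\{1,1/(\delta\log d)\}$ in the worst case, and this gain is available without bias. The statement concerns rounds: we have not optimized the polynomial number of episodes or the computation in the Prediction Step. It remains open whether the same rate holds for low-rank models with unknown features, which Assumption 1 need not cover, and what the exact dependence on $\epsilon$ is.

## A Relationship between FLUTE and Existing Techniques

The alternation of prediction and correction follows Cheng et al. (2019). Maximum-entropy exploration was analyzed by Hazan et al. (2019). Our entropy is a variant of the entropy of a convex corner (Csiszár et al., 1990), which Kahn & Kim (1995) used to measure progress in sorting.

The Correction Step uses Scheffé tests (Devroye & Lugosi, 2001). Lemma 2 is a version of the known bound on disagreement by eluder dimension (Foster et al., 2021). Lemma 3 is a form of Hellinger subadditivity (cf. Jayram, 2009). Doubling with a stopping certificate is also used by De La Vega & Farahmand (2026).

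Combination locks underlie the simulator-free lower bounds of Huang et al. (2022) and Zhang et al. (2022). Polynomial fingerprints, and moving a claim along a line, come from interactive proofs (Lund et al., 1992; Goldwasser et al., 2008).

## B Proof of Lemma 1

Let $\psi(u,v)=u\log(\Gamma v/u)$, with $\psi(0,v)=0$ and $\psi(u,0)=-\infty$ for $u>0$. This function is concave and positively homogeneous, hence superadditive. It is also upper semicontinuous, so the maxima defining $\mathcal E_{\mathcal V}$ and the Prediction Step are attained.

**(a)** Let $m=p(U)$. The case $m=0$ is trivial. Otherwise $z=p\mathbf 1_U/m$ gives $\mathcal E_{\mathcal V}(p)\ge m\log(\Gamma/m)\ge Lm$. Every $z\in Z(\mathcal V)$ has mass at most $d$, so Jensen's inequality gives
$$\mathcal E_{\mathcal V}(p)\le m\log\frac{\Gamma d}m=2Lm+m\log\frac{d/\Gamma}{m}\le2Lm+\frac d\Gamma.$$

**(b)** Let $p'\ge p$ and $m'=p'(U)\le1$. We may assume $m'>m$. Let $z$ be optimal for $p$. The vector $(m/m')z+(p'-p)\mathbf 1_U/m'$ is a convex combination of $z$ and a probability vector on $U$, so it lies in $Z(\mathcal V)$. Superadditivity gives
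$$\mathcal E_{\mathcal V}(p')\ge\mathcal E_{\mathcal V}(p)+m\log\frac m{m'}+(m'-m)\log\frac\Gamma{m'}\ge\mathcal E_{\mathcal V}(p),$$
because $m\log(m'/m)\le m'-m$ and $\log(\Gamma/m')\ge1$.

**(c)** Put $U'=U(\mathcal V')\subseteq U$ and $W'=W(\mathcal V')$. These sets are disjoint.

Take a $\mathcal V$-independent sequence, keep its points in $W'$, and append a $\mathcal V'$-independent sequence. The result is $\mathcal V$-independent, since all gaps of $\mathcal V'$ are at most $\beta$ on $W'$. By convexity,
$$z\mathbf 1_{W'}+y\in Z(\mathcal V)\qquad\text{for all }z\in Z(\mathcal V),\ y\in Z(\mathcal V').$$

Let $z$ and $y$ attain $\mathcal E_{\mathcal V}(p)$ and $\mathcal E_{\mathcal V'}(q)$. Define
$$\bar p=\tfrac12(p+q\mathbf 1_{U'}),\qquad\bar z=\tfrac12(z+z\mathbf 1_{W'}+y)\in Z(\mathcal V).$$
On $U\cap W'$,
$$2\psi(\bar p,\bar z)=2\psi(p/2,z)=\psi(p,z)+p\log2.$$
On $U\setminus W'$, concavity gives
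$$2\psi(\bar p,\bar z)\ge\psi(p,z)+\psi(q\mathbf 1_{U'},y).$$
Sum over $U$ and apply (b) to $\bar p\le(p+q)/2$. ∎

## C Round Analysis of FLUTE

### C.1 Two Useful Lemmas

Let $\rho_{n,h}$ be the real distribution of $x_h$ under the mixture deployed in round $n$.

**Lemma 2.** *For any simulator, with probability at least $1-\gamma$, every executed round $n$ and every $h$ satisfy*
$$P_h\in\mathcal V_{n,h},\qquad\rho_{n,h}\big(W(\mathcal V_{n,h})^c\big)\le\alpha.$$

*Proof.* Condition on earlier rounds and fix $h$. Write $\rho=\rho_{n,h}$, and let $\bar\rho$ be its empirical version. By Hoeffding's inequality, except with probability $3\mathcal N^2e^{-K\tau^2/2}\le\gamma/(HN)$, the kernel $P_h$ passes all tests and $\rho(g_{Q,Q'})\le\bar\rho(g_{Q,Q'})+\tau$ for all $Q,Q'$ in the cover. Take a union bound over $n$ and $h$.

For $M,M'\in\mathcal V_{n,h}$, choose cover elements $Q,Q'$ within $\tau$ of them, and let $\chi$ be their test. Since $g_{Q,Q'}=Q\chi-Q'\chi$,
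$$\rho(g_{M,M'})\le3\tau+\bar\rho(Q\chi-Q'\chi)\le5\tau+\bar\rho(M\chi-M'\chi)\le7\tau=\alpha^2/d^3.$$

Let $W=W(\mathcal V_{n,h})$ and suppose $\rho(W^c)>\alpha$. For each $x\notin W$, fix a gap $g_x$ with $g_x(x)>\beta$. Draw $x_1,\dots,x_{d+1}$ independently from $\rho(\cdot\mid W^c)$. Then
$$\mathbb E\sum_{1\le j<i\le d+1}g_{x_i}(x_j)\le\binom{d+1}2\frac\alpha{d^3}\le\beta.$$
Some realization therefore has $\sum_{j<i}g_{x_i}(x_j)^2\le\beta^2$ for every $i$. This contradicts the bound on the eluder dimension. ∎

**Lemma 3.** *Let $Q,Q'$ be models and $\pi$ a policy. Under $Q^\pi$, define*
$$Y_h=\prod_{t<h}\sqrt{\frac{Q'_t(s_{t+1}\mid x_t)}{Q_t(s_{t+1}\mid x_t)}},\qquad D_h=D(Q_h(x_h),Q'_h(x_h)),\qquad\varphi(y)=(1-y)_+^2.$$
*Then $\mathbb E[\varphi(Y_{h+1})\mid x_1,\dots,x_h]\le\varphi(Y_h)+2D_h$. Consequently,*
$$\mathrm{TV}(Q^\pi,Q'^\pi)^2\le8\,\mathbb E\textstyle\sum_hD_h.$$

*Proof.* Write $Y_h=y$ and $Y_{h+1}=yR$. Conditionally on $x_1,\dots,x_h$, we have $\mathbb E(1-R)=D_h$ and $\mathbb E(1-R)^2\le2D_h$. If $y\le1$, then
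$$\mathbb E\varphi(yR)\le\mathbb E\big((1-y)+y(1-R)\big)^2\le(1-y)^2+2yD_h.$$
If $y>1$, then $\varphi(yR)\le(1-R)^2$. This proves the first claim. The second follows from
$$\mathrm{TV}(Q^\pi,Q'^\pi)=\mathbb E(1-Y_{H+1}^2)_+\le2\sqrt{\mathbb E\varphi(Y_{H+1})}.\qquad∎$$

### C.2 Moving the Front

**Proposition 2.** *Suppose the simulator's error is at most the input $\delta$. On the event of Lemma 2, FLUTE does not abort, and every policy satisfies*
$$\sum_hd^\pi_{P,h}\big(U(\mathcal V_{N,h})\big)\le\xi/\delta.$$

*Proof.* We have $P\in\mathcal C_n$ throughout, so there is no abort. Define
$$\Psi_n=\max_{q\in\mathcal D_n}\sum_hw_{n,h}\,\mathcal E_{\mathcal V_{n,h}}(q_h).$$
Fix a round $n$, with prediction $p$ and mixture $\mu$. Abbreviate
$$w_h=w_{n,h},\quad v_h=w_{n,h}-w_{n-1,h},\quad U_h=U(\mathcal V_{n-1,h}),\quad W_h=W(\mathcal V_{n,h}).$$
The weighted mass learned in this round is
$$\Lambda=\sum_hw_h\,p_h(U_h\cap W_h).$$

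**Step 1: entropy removed.** Let $q\in\mathcal D_n\subseteq\mathcal D_{n-1}$ attain $\Psi_n$. Optimality of $p$ and Lemma 1(c) give
$$2F_n(p)\ge2F_n\Big(\frac{p+q}2\Big)\ge F_n(p)+\Psi_n+\Lambda\log2.$$
Also $F_n(p)\le\Psi_{n-1}+\sum_hv_h\mathcal E_{\mathcal V_{n-1,h}}(p_h)$. By Lemma 1(a),
$$\Psi_n\le\Psi_{n-1}-\Lambda\log2+2L\sum_hv_hp_h(U_h)+\frac d\Gamma\sum_hv_h.\tag{1}$$

**Step 2: the weights.** Since $w_{n-1,h}\ge e^{-\eta}w_h$, we have $v_h\le\eta w_h$. If $w_{n-1,h}=1$, then $v_h=0$. At the remaining steps, $v_h\le2\eta w_{n-1,h}$, and these weights decrease geometrically with ratio $e^{-\delta}$. As $1-e^{-\delta}\ge\delta/2$,
$$\sum_{h\ge t}v_h\le\frac{4\eta}\delta\,w_t\qquad\text{for every }t.$$

Hold all the sets fixed. Draw a fresh $(\pi,M)\sim\mu$ and a trajectory from $M^\pi$. Let $\sigma$ be the first $h$ with $x_h\notin W_h$. If there is none, put $\sigma=H+1$ and $w_{H+1}=0$. Splitting the trajectory at $\sigma$ gives
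$$\sum_hv_hp_h(U_h)\le\eta\Lambda+\frac{4\eta}\delta\,\mathbb E\,w_\sigma.\tag{2}$$

**Step 3: leaving the learned region.** Apply Lemma 3 with $Q=M$ and $Q'=P$. Both models lie in $\mathcal C_{n-1}$, so
$$D_h\le4\delta\,\mathbf 1\{x_h\in U_h\}+\alpha.$$
Because $w_h$ is nonincreasing, $w_h\varphi(Y_h)-2\sum_{t<h}w_tD_t$ is a supermartingale starting at zero. Optional stopping gives
$$\mathbb E[w_\sigma\varphi(Y_\sigma)]\le2\,\mathbb E\sum_{h<\sigma}w_hD_h\le8\delta\Lambda+2H\alpha.$$
Since $Y_h^2$ is the likelihood ratio of $(x_1,\dots,x_h)$, Lemma 2 gives
$$\mathbb E[w_\sigma Y_\sigma^2]\le\mathbb E_\mu P^\pi(\sigma\le H)\le\sum_h\rho_{n,h}(W_h^c)\le H\alpha.$$
For every $y\ge0$ we have $1\le2\varphi(y)+2y^2$. Therefore
$$\mathbb E\,w_\sigma\le16\delta\Lambda+6H\alpha.\tag{3}$$

**Step 4: summation.** By (2), (3) and $2L\eta=1/100$,
$$2L\sum_hv_hp_h(U_h)\le0.65\,\Lambda+\frac{H\alpha}{4\delta}.$$
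Since $0.65<\log2$, inequality (1) becomes
$$\Psi_n\le\Psi_{n-1}+\frac{H\alpha}{4\delta}+\frac d\Gamma\sum_h(w_{n,h}-w_{n-1,h}).$$
By Lemma 1(a), $\Psi_0\le3L\sum_he^{-b-\delta h}\le L\xi/(4\delta)$. Summing over rounds gives
$$\Psi_N\le\frac{L\xi}{4\delta}+\frac\xi{4\delta}+\frac\xi4\le\frac{L\xi}\delta.$$
All weights equal one at $n=N$, and $\mathcal D_N$ contains the real occupancies of every policy. The lower bound in Lemma 1(a) finishes the proof. ∎

### C.3 Proof of Theorem 1

**Known error.** Replace $\delta$ by $\max\{\delta,1/H\}$ and take $\xi=\epsilon^2/40$. For $M\in\mathcal C_N$, the distance $D(P_h(x),M_h(x))$ is at most $4\delta$ everywhere, and at most $\alpha$ outside $U(\mathcal V_{N,h})$. Lemma 3 with $Q=P$ and Proposition 2 give
$$\mathrm{TV}(P^\pi,M^\pi)^2\le8(H\alpha+4\xi)\le\epsilon^2.$$
The bounds on rounds and episodes follow from the definitions of $N$ and $K$.

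**Unknown error.** Take $\xi=\epsilon^2/(64H)$. Run FLUTE afresh with $\delta_i=\min\{1,2^ib/H\}$ for $i=0,1,\dots$, giving each run failure probability $\gamma/(2+\log_2H)$. After a run that does not abort, check whether
$$\mathrm{TV}(M^\pi,M'^\pi)\le\epsilon\qquad\text{for all }\pi\text{ and all }M,M'\in\textstyle\prod_h\mathcal V_{N,h}.$$
If so, stop and return that run's output. By Lemma 2 the product contains $P$, so the output is correct even if $\delta_i<\delta$.

Consider the first run with $\delta_i\ge\delta$. Using $D\le1$ and $\delta_i\ge1/H$, every $M$ in the product satisfies
$$\mathrm{TV}(P^\pi,M^\pi)^2\le8(H\alpha+H\xi)\le\epsilon^2/4.$$
The check therefore passes. This run has $2^ib\le\max\{b,2\delta H\}$, so the round counts sum geometrically to $O(L(\delta H+b))$. ∎

## D Lower Bounds

### D.1 Locks with Fingerprints

The secret is a sequence of digits $f_1,\dots,f_T$ from a finite alphabet $\Sigma$, divided into consecutive blocks. Each block is processed by a fixed sequence of *stages*, followed by a *gate*.

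The state records the position in this sequence and a memory. The memory holds some random seeds and one entry $y_i$ for each digit submitted in the current block. The *correct value* of $y_i$ is determined by $f_i$, the position and the stored seeds.

When a stage executes, it reads the action, draws a uniform seed and updates the memory by a public rule. For a given state and action, call index $i$ *honest* if its new entry is correct for every seed. We require the following properties.

1. Digits are submitted in order, each at its own stage. At that stage, $i$ is honest exactly when the action submits $f_i$.
2. An index whose old entry is incorrect is dishonest.
3. If all old entries are correct, some action makes every index honest.
4. Each stage has an *error* $\kappa\in(0,\frac12]$ such that any dishonest index receives a correct entry with probability at most $\kappa$.

In the **simulator**, a stage executes with probability $\nu=\min\{1,\delta/(2\kappa)\}$ at each time step. Otherwise the state is unchanged. A gate opens with probability $\delta/2$ at each step, erasing the memory and starting the next block. The last gate leads to an absorbing goal. The cost is zero if the goal is reached and one otherwise.

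The **true model** differs in two ways:

- If a stage executes and some index is dishonest, the seed is conditioned on the *least* dishonest index receiving an incorrect entry.
- A gate stays closed if some entry is incorrect.

At a stage, the total variation error is at most $\nu\kappa\le\delta/2$, and the KL error is at most $\nu\log\frac1{1-\kappa}\le2\nu\kappa\le\delta$. At a gate, these errors are at most $\delta/2$ and $\log\frac1{1-\delta/2}\le\delta$.

**Lemma 4.** *Let the digits be independent and uniform, and let $B\ge1$ be an integer with $(N+1)B\le T$. For any learner with $N$ rounds and $\bar K$ episodes, the output policy reaches the goal with average probability at most $(\bar K+1)|\Sigma|^{-B}$.*

*Proof.* Say that an episode *opens digit $i$* if it completes the submission stage of $i$ with all entries correct.

Suppose an entry of index at most $i$ is incorrect. By property 2 and the conditioning, some entry of index at most $i$ is incorrect at all later times. The gate then stays closed. Moreover, all later transitions depend on the secret only through $f_1,\dots,f_i$. This has two consequences.

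- Opening digit $i$ requires submitting $f_1,\dots,f_i$ correctly, and reaching the goal requires opening every digit.
- The law of an episode stopped upon opening digit $i$ depends only on its policy and on $f_1,\dots,f_i$.

Regard the output policy as one more episode, in round $N+1$. Consider a censored experiment in which each episode of round $n$ is stopped upon opening digit $nB$ and padded with a fixed dummy continuation. By induction, the data before round $n$ and the digits up to $(n-1)B$ are jointly independent of the later digits.

Fix an episode of round $n$ and an index $(n-1)B<i\le nB$. Earlier stages do not involve $f_i$, and waiting times are independent of the secret. Thus $f_i$ is still uniform given the earlier digits and the episode's history up to the action that submits digit $i$. The episode is therefore stopped with probability at most $|\Sigma|^{-B}$.

The real and censored experiments can be coupled to agree unless some episode is stopped. If none is stopped, the output policy does not reach the goal. A union bound completes the proof. ∎

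### D.2 Constant Memory per Digit

A gate takes about $1/\delta$ steps. To obtain the factor $\log d$, we must fit $m\asymp\log d$ digits, each of $\Omega(m)$ bits, before each gate. The memory must have $O(m)$ bits, and the stage errors must sum to $O(1)$. Separate fingerprints would use $\Theta(m\log m)$ bits. We avoid this by sharing seeds and shortening old entries.

Let $m=2^r$ be sufficiently large, and let $\mathbb F$ be the field with $m^2$ elements, identified with $\mathbb F_2^{2r}$. Put $k=\lceil\sqrt{m/r}\rceil$. Let $\Sigma$ be the bivariate polynomials over $\mathbb F$ of degree less than $k$ in each variable. Then
$$2m\le\log_2|\Sigma|\le8m.$$
Let $G=2^{j_0}$ be the power of two in $[r^2,2r^2)$. Number the digits within a block by $t=1,\dots,m$. For each $t$, perform the following stages in order.

**Submit.** The action specifies $a\in\Sigma$, and the seed is $u_t\in\mathbb F^2$. Store $u_t$ and $y_t=a(u_t)$. The correct value is $f_t(u_t)$. By the Schwartz–Zippel bound, this stage has error $\kappa=2k/m^2$.

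**Share seeds.** If $G$ divides $t$, perform two stages on the last $G$ entries, one for each coordinate $\ell\in\{1,2\}$.

For each such entry $i$, the action specifies a univariate polynomial of degree less than $k$. Add a constant to it to obtain $a_i$ with $a_i(u_{i,\ell})=y_i$. Draw one common seed $\zeta\in\mathbb F$ and set
$$u_{i,\ell}\leftarrow\zeta,\qquad y_i\leftarrow a_i(\zeta).$$
The correct value remains $f_i(u_i)$, evaluated at the new point.

Index $i$ is honest exactly when $a_i$ is the restriction of $f_i$ to the line through $u_i$ in direction $\ell$. This is possible exactly when the old entry is correct. Otherwise the two polynomials agree at fewer than $k$ points, so $\kappa=k/m^2$. After both stages the $G$ points coincide and are stored once.

**Compress.** For each $j=j_0,\dots,r$ with $2^j\mid t$, in increasing order, perform one stage on the last $2^j$ entries. These entries have a common length. For $j=j_0$ they are field elements, and for $j>j_0$ both halves were last compressed at level $j-1$.

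The seed is a uniformly random $\mathbb F_2$-linear map to $2(r-j)+1$ bits. Apply it to each entry and store the map. Correct values are transformed by the same map. Two distinct values collide with probability $\kappa=2^{-2(r-j)-1}$.

Entries not mentioned in a stage are unchanged, so properties 1–4 hold. The stage errors in a block sum to at most
$$m\cdot\frac{2k}{m^2}+\frac{2m}G\cdot\frac k{m^2}+\sum_{j\le r}2^{r-j}\,2^{-2(r-j)-1}\le\frac{3k}m+1\le2.$$
The first $t$ digits use at most $t+4t/G\le2t$ stages.

At any time, the memory contains:

- at most $m/G+G$ points of $4r$ bits each;
- at most $2m/G$ maps of at most $4r^2$ bits each;
- at most $G$ uncompressed entries of $2r$ bits each;
- for each $j$, at most $2^{j+1}$ entries of $2(r-j)+1$ bits each.

The last item totals at most $12m$ bits, and the others total $O(m)$. An action needs at most $\max\{8m,2rkG\}=O(m)$ bits. Hence memories and actions each fit in $C_1m$ bits, for a universal constant $C_1$.

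### D.3 Proof of Theorem 2

Let $m$ be the largest power of two with $2^{2C_1m}\le\sqrt d$. Then $m=\Theta(\log d)$, and $d\ge d_0$ makes $m$ sufficiently large. Take
$$T=\big\lfloor\min\{H,\delta Hm\}/40\big\rfloor\ge1$$
digits in blocks of $m$, with the last block possibly shorter. There are at most $3T+1\le H$ positions, so $|\mathbb S||\mathbb A|\le H\sqrt d\le d$.

Under a policy that keeps every index honest, a stage takes at most $1+2\kappa/\delta$ steps in expectation, and a gate takes $2/\delta$. The expected time to reach the goal is thus at most
$$2T+\frac6\delta\Big\lceil\frac Tm\Big\rceil\le\frac H{20}+\frac{6H}{40}+\frac6\delta\le\frac H2.$$
By Markov's inequality, this policy succeeds with probability at least $\frac12$. The output of a learner as in the theorem must therefore succeed with average probability at least $\frac18$.

Set
$$B=\Big\lceil\frac{\log(16(\bar K+1))}{\log|\Sigma|}\Big\rceil=O\Big(\frac{\log\bar K}{\log d}\Big).$$
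If $(N+1)B\le T$, Lemma 4 bounds the average success probability by $\frac1{16}$. Hence $(N+1)B>T$. The same lemma, with no episodes and $B=1$, excludes $N=0$. Therefore $N\ge T/(2B)$, which is the claimed bound. ∎

### D.4 Proof of Proposition 1

Choose $T=k^2\ge(R+1)(5C+1)$ and $H=T+1$. Use one block consisting only of $T$ Submit stages, over a field of large size $q$. Then $|\Sigma|=q^T$, each stage has error $2k/q$, and there are at most $d=q^{5T}$ pairs.

Take $\delta=q^{-1/2}=d^{-1/(10T)}$. For large $q$, every stage executes immediately, so the optimal success probability is $\delta/2$. A successful learner would have average success probability at least $\delta/8$. But Lemma 4 with $B=5C+1$ bounds this probability by $2q^{-T}<\delta/8$. ∎

## E Proof of Corollary 1

Theorem 2 gives the lower bound. Since $d\ge H^2$ and $\delta H\ge40$, Theorem 1 gives $O(\delta H\log d)$ rounds with $\mathrm{poly}(d)$ episodes. It remains to show that $H$ rounds suffice. We include the standard layer-by-layer argument for completeness.

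Before round $h$, suppose sets $\mathcal V_t\ni P_t$ have been fixed for $t<h$, and choose $M_t\in\mathcal V_t$. For a pair $x$, let $E_x$ be the event that $x_h=x$ and $x_t\notin U(\mathcal V_t)$ for all $t<h$. Coupling the transitions gives
$$|M^\pi(E_x)-P^\pi(E_x)|\le H\alpha\qquad\text{for every }\pi.$$
Let $\pi_x$ maximize $M^\pi(E_x)$. Deploy the uniform mixture of these policies, and obtain $\mathcal V_h$ from $\mathcal P_h$ by the Correction Step.

The proof of Lemma 2 applies to any deployed mixture. It gives $P^{\pi_x}(E_x)\le d\alpha$ for $x\in U(\mathcal V_h)$, and hence $P^\pi(E_x)\le(d+2H)\alpha$ for every $\pi$. Summing over the first unknown pair visited, every $M\in\prod_h\mathcal V_h$ satisfies
$$\sup_\pi\mathrm{TV}(M^\pi,P^\pi)\le H\alpha+Hd(d+2H)\alpha.$$
Choose $\alpha$ so that the right side equals $\frac18$. An optimal policy of $M$ is then $\frac14$-optimal, and the number of episodes is polynomial in $d$. ∎
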